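\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\SDA}{SDA}
\DeclareMathOperator{\VSTAT}{VSTAT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{A Short Proof of the SQ Lower Bound for the\\
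Random Sparse Planted Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a random $d$-dimensional subspace of $\R^n$ hides a $\rho$-sparse
Rademacher vector. Ding and Hua \cite{DH23} showed that Statistical Query (SQ)
algorithms need super-polynomially many queries to detect this vector when
$n\ll\rho^2d^2$ and $\rho\gg1/\sqrt d$, even without noise, where lattice
algorithms succeed.

We give a short, self-contained proof. We write the planted distribution as an
average of standard Gaussians with \emph{complex} means. The correlation of two
likelihood ratios then takes the form $\E e^{cWW'}$, and the theorem follows
from the Taylor remainder of the exponential function and H\"older's
inequality. The resulting bound is also stronger. For $n\ge d$, the logarithm
of the statistical dimension is $\Omega((\rho^2d^2/n)^{1/2})$ throughout the
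hard regime, where the earlier bound had exponent $0.1$ and lost logarithmic
factors. The noise level may be anything from $0$ to $d^{-1/4}$.
\end{abstract}

\section{Introduction}

In the Random Sparse Planted Vector problem, one receives a random basis for
the span of a sparse vector and $d-1$ Gaussian vectors in $\R^n$, and looks for
the sparse vector. If its nonzero entries have equal magnitude, lattice basis
reduction finds it from $n\ge d+1$ coordinates \cite{ZSWB22} (see also
\cite{DK22}), while low degree polynomials fail for $n\ll\rho^2d^2$
\cite{MW21}. Ding and Hua \cite{DH23} proved that SQ algorithms fail at the
same threshold, which separates them from lattice algorithms.

Their proof computes a correlation in closed form by matrix inversion, bounds a
low degree likelihood ratio by a long case analysis, compares small noise with
vanishing noise, and finally invokes the transfer theorem of \cite{BBHLS21}.
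Yet the threshold has a plain explanation: an entry of the planted vector has
three Gaussian moments, and its fourth moment is $1/\rho$.

\begin{question}
Can the SQ lower bound be read off directly from these moments?
\end{question}

We show that it can. The whole proof is in
Sections~\ref{sec:sda} and~\ref{sec:sq}, and it uses no result from the SQ or
low degree literature.

\subsection{Model and hypothesis testing}

As in \cite{MW21,DH23}, we treat the $n$ rows of the basis matrix as
independent samples.

\begin{model}[Multi-sample version]\label{model}
Let $\rho\in(0,1]$ and $\sigma\ge0$. Let $x$ equal $\pm\rho^{-1/2}$ with
probability $\rho/2$ each, and $0$ otherwise. For a unit vector $u\in\R^d$, a
sample from $D_{u,\sigma}$ is obtained by drawing a fresh $x$ and then
\[
 z\sim N\bigl(xu,\ \Id_d-uu^\top+\sigma^2uu^\top\bigr).
\]
We write $\cS$ for the family $\{D_{u,\sigma}\}_u$ with the uniform prior on
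the unit sphere.
\end{model}

\begin{problem}[Hypothesis testing]\label{prob}
Decide whether the sample distribution is $D_\emptyset=N(0,\Id_d)$, or is
$D_{u,\sigma}$ for a hidden uniformly random $u$.
\end{problem}

\subsection{Statistical Query framework}

\begin{definition}[VSTAT oracle \cite{FGRVX17}]
A query is a Borel function $\phi:\R^d\to[0,1]$. If $\phi$ has mean $p$ under
the sample distribution, then $\VSTAT(m)$ may answer with any number within
$\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.
\end{definition}

For $\sigma>0$, let $\bar D_{u,\sigma}$ be the density of $D_{u,\sigma}$
relative to $D_\emptyset$, and define the correlation
\[
 K_\sigma(u,v)=\E_{z\sim D_\emptyset}
 \bigl[\bar D_{u,\sigma}(z)\bar D_{v,\sigma}(z)\bigr].
\]
For $\sigma=0$ there is no density. Like \cite{DH23}, we approach this case
through vanishing noise, and set $K_0=\lim_{\sigma\to0}K_\sigma$.
Lemma~\ref{lem:formula} shows that the limit exists for $u\ne\pm v$.

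\begin{definition}[Statistical dimension \cite{FGRVX17,BBHLS21}]
Let $u,v$ be independent draws from the prior. Then $\SDA(\cS,n)$ is the
supremum of the positive integers $q$ such that
\[
 \E\bigl[\,|K_\sigma(u,v)-1|\ \big|\ A\,\bigr]\le\frac1n
 \qquad\text{for every event $A$ with }\Prob(A)\ge q^{-2},
\]
and is $0$ if there is no such $q$.
\end{definition}

\subsection{Our results}

\begin{theorem}[SQ hardness of testing, with or without noise]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that
\[
 0\le\sigma\le d^{-1/4},\qquad 1\le k\le\rho^2d,\qquad
 1\le n\le\frac{\rho^2d^2}{Ck^2}.
\]
\begin{itemize}
\item[(a)] We have $\SDA(\cS,n)\ge2e^k$.
\item[(b)] A randomized SQ algorithm for Problem~\ref{prob} that errs with
probability at most $\delta$ under each hypothesis needs at least
$(1-2\delta)e^k$ queries to $\VSTAT(n/2)$.
\end{itemize}
\end{theorem}

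At $\sigma=0$, part (b) concerns the singular distributions $D_{u,0}$
themselves, so it does not depend on our convention for $K_0$. The noiseless
theorem of \cite{DH23} and its noisy counterpart, stated there for
$\sigma<d^{-100}$, are both special cases.

\begin{corollary}[Theorems 1.10 and 1.11 of \cite{DH23}]\label{cor}
Let $L\ge C$, for instance $L=\operatorname{polylog}d$ with $d$ large. Let
$0\le\sigma\le d^{-1/4}$ and $1\le n\le\rho^2d^2/L$. Then
\[
 \SDA(\cS,n)\ge e^k
 \qquad\text{for}\qquad k=\Bigl(\frac{\rho^2d^2}{nL}\Bigr)^{0.1},
\]
provided that $n\ge d$ or $\rho\ge k/\sqrt d$.
\end{corollary}

\begin{proof}
We have $k\ge1$ and $n=\rho^2d^2/(Lk^{10})\le\rho^2d^2/(Ck^2)$. If $n\ge d$,
then $k\le k^{10}\le\rho^2d$. If $\rho\ge k/\sqrt d$, then
$k\le k^2\le\rho^2d$. So Theorem~\ref{thm:main} applies.
\end{proof}

The final proviso is not displayed in the two theorems of \cite{DH23}, but it
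is part of their setting: a $d$-dimensional subspace of $\R^n$ has $n\ge d$,
and their proof assumes $\rho\ge k/\sqrt d$ (see their Section~4.4). With no
such condition the bound is false. Appendix~\ref{app} shows that our weaker
requirement $k\le\rho^2d$ is necessary up to logarithmic factors.

\paragraph{Implication.}
For $n=\rho^2d^{1.99}$, $\rho\ge d^{-0.499}$ and large $d$, we may take
$k=d^{0.002}$. Testing with vanishing error then takes
$(1-o(1))\exp(d^{0.002})$ queries to $\VSTAT(n/2)$. This contains the bound
that \cite{DH23} use to separate SQ algorithms from lattice algorithms.

\subsection{Background and prior work}

\subsubsection{Relation to non-Gaussian component analysis}
Model~\ref{model} is Gaussian outside one hidden direction. If the hidden
marginal of such a model has three Gaussian moments, the correlation lemma of
Diakonikolas, Kane and Stewart \cite{DKS17} bounds $|K_\sigma-1|$ by
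$\iprod{u,v}^4$ times the $\chi^2$-divergence of that marginal from $N(0,1)$.
Here the divergence is infinite for $\sigma=0$, and at least exponential in
$1/\rho$ for small positive $\sigma$. The Franz--Parisi approach of
\cite{CMZZ25} also assumes square integrable likelihood ratios. Diakonikolas,
Kane, Ren and Sun \cite{DKRS23} allow singular marginals, using truncation and
Hermite tensors. Their theorem gives an additive tolerance governed by the
number of matched moments, and does not yield the threshold $\rho^2d^2$.

\subsubsection{Origin of the ingredients}
The closest work is \cite{DH23}. We keep its plan of bounding moments of
$K_\sigma-1$ as a function of $\iprod{u,v}$, and its use of vanishing noise,
which goes back to \cite{ZSWB22}. Passing from a $k$-th moment to the
statistical dimension by H\"older's inequality is a step in \cite{BBHLS21}.
Apart from the limit $\sigma\to0$, Section~\ref{sec:sq} is the argument of
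\cite{FGRVX17}.

Imaginary Gaussian shifts are classical. They give the formula
$\mathrm{He}_j(x)=\E(x+\ii g)^j$ for Hermite polynomials and a standard proof
of Mehler's formula (for which see \cite{Wat33}). Lemma~\ref{lem:formula} is a
form of Mehler's formula. Evaluating its expectation gives the closed form of
\cite{DH23}, and expanding it gives the Hermite series behind
\cite{DKS17,MW21}. Our contribution is to estimate the expectation as it
stands, which needs neither the closed form nor bounds on Hermite coefficients.

\section{Preliminaries}

Throughout, $0\le\sigma\le1$, $\theta=1-\sigma^2$ and $c=\iprod{u,v}$. For $x$
as in Model~\ref{model} and an independent $g\sim N(0,1)$, define
\[
 W=x+\ii\sqrt\theta\,g,\qquad R=x^2+g^2,
\]
and let $(x',g',W',R')$ be an independent copy. Since $W$ and $-W$ have the
same law and $\E x^2=1$,
\begin{equation}\label{eq:moments}
 \E W=\E W^3=0,\qquad \E W^2=\sigma^2,\qquad |W|^2\le R.
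\end{equation}

\begin{fact}\label{fact:sphere}
For $d\ge5$ and independent uniform unit vectors $u,v$, the density of $c$ on
$(-1,1)$ is at most $\sqrt d\,(1-c^2)^{(d-3)/2}$.
\end{fact}

\begin{proof}
The density of one coordinate of a uniform unit vector is proportional to
$(1-c^2)^{(d-3)/2}$. By Bernoulli's inequality this function is at least $1/2$
for $|c|\le d^{-1/2}$, so its integral is at least $d^{-1/2}$.
\end{proof}

\section{Overview of techniques}

\subsection{Complex means}
For real $w$, the likelihood ratio of $N(wu,\Id_d)$ is
$e^{w\iprod{u,z}-w^2/2}$, and two such ratios have the well-known correlation
$e^{cww'}$ (see, e.g., \cite{BEHSWZ22}). Adding a real Gaussian to $w$ raises
the variance along $u$. Our model lowers it, which is the effect of adding an
imaginary Gaussian. This leads to $K_\sigma=\E e^{cWW'}$, an expression that
remains finite at $\sigma=0$.

\subsection{Four moments}
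At $\sigma=0$, the terms of order one, two and three in $\E e^{cWW'}$ vanish
by \eqref{eq:moments}. The remainder is $O(c^4/\rho^2)$ as long as
$|c|\le\rho/2$. Conditioning on an event of probability $e^{-O(k)}$ can only
push $c^2$ up to about $k/d$. We therefore expect
$|K_\sigma-1|\lesssim k^2/(\rho^2d^2)$ when $k\le\rho^2d$, which is the
theorem.

\section{Statistical dimension lower bound}\label{sec:sda}

\subsection{Exact formula for the correlation}

\begin{lemma}\label{lem:formula}
For $0\le\sigma\le1$ and $|c|<1$, we have $K_\sigma(u,v)=\E e^{cWW'}$.
\end{lemma}

\begin{proof}
First let $\sigma>0$. For real $t$, the Fourier transform of the Gaussian gives
\[
 \E_g e^{Wt-W^2/2}
 =\frac{e^{xt-x^2/2}}{\sqrt{2\pi}}\int_\R
   e^{\ii\sqrt\theta(t-x)g-\sigma^2g^2/2}\,dg
 =\frac1\sigma\exp\Bigl(\frac{t^2}2-\frac{(t-x)^2}{2\sigma^2}\Bigr).
\]
This is the density of $N(x,\sigma^2)$ relative to $N(0,1)$. Hence
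$\bar D_{u,\sigma}(z)=\E_W e^{W\iprod{u,z}-W^2/2}$. Now use
$\E_z e^{a^\top z}=e^{a^\top a/2}$, valid for all $a\in\mathbb C^d$, with
$a=Wu+W'v$:
\[
 K_\sigma(u,v)=\E_{W,W'}\E_z\, e^{(Wu+W'v)^\top z-(W^2+W'^2)/2}
 =\E e^{cWW'}.
\]
Fubini's theorem applies because the integrand has modulus at most
$e^{(xu+x'v)^\top z+\theta(g^2+g'^2)/2}$ and $\theta<1$. The case $\sigma=0$
follows by dominated convergence, since $|e^{cWW'}|\le e^{|c|(R+R')/2}$ and
$|c|<1$.
\end{proof}

\subsection{Pointwise bound on the correlation}

\begin{lemma}\label{lem:pointwise}
For $0\le\sigma\le1$ and $|c|<1$,
\[
 |K_\sigma(u,v)-1|\le\frac{\sigma^4c^2}{2}
 +\frac{48\,c^4}{\rho^2}\cdot\frac{e^{|c|/\rho}}{(1-c^2)^5}.
\]
\end{lemma}

\begin{proof}
Every complex $w$ satisfies $|e^w-\sum_{j=0}^3w^j/j!|\le|w|^4e^{|w|}/24$. Take
$w=cWW'$, so that $\E w^j=c^j(\E W^j)^2$ and
$|w|\le|c|\sqrt{RR'}\le|c|(R+R')/2$. By \eqref{eq:moments} and independence,
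\begin{equation}\label{eq:taylor}
 \Bigl|K_\sigma(u,v)-1-\frac{\sigma^4c^2}2\Bigr|
 \le\frac{c^4}{24}\Bigl(\E R^2e^{|c|R/2}\Bigr)^2 .
\end{equation}
Bound $x^2$ by $1/\rho$ in the exponent, and absorb $e^{|c|g^2/2}$ into the
Gaussian density by rescaling $g$. Since $\E R^2\le1/\rho+2+3\le6/\rho$,
\[
 \E R^2e^{|c|R/2}
 \le\frac{e^{|c|/(2\rho)}}{\sqrt{1-|c|}}\,
    \E\Bigl(x^2+\frac{g^2}{1-|c|}\Bigr)^2
 \le\frac6\rho\cdot\frac{e^{|c|/(2\rho)}}{(1-|c|)^{5/2}}.
\]
Insert this into \eqref{eq:taylor} and use $1-|c|\ge(1-c^2)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
Define the universal constants
\[
 C_0=\sup_{y\ge0}\,\bigl(y/2+48y^2e^{\sqrt y}\bigr)e^{-y/8}<\infty,
 \qquad C=\max\{6e^4C_0,\ 26^2\}.
\]
Put $\varepsilon=k^2/(\rho^2d^2)$ and $y=dc^2/k$. The hypotheses on $\sigma$
and $k$ give
\[
 \sigma^4c^2\le\varepsilon y,\qquad c^4/\rho^2=\varepsilon y^2,\qquad
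 |c|/\rho\le\sqrt y .
\]
So Lemma~\ref{lem:pointwise} yields
$|K_\sigma-1|\le C_0\varepsilon\,e^{y/8}(1-c^2)^{-5}$ for all $|c|<1$.

The hypothesis on $n$ forces $d\ge26k$, and hence $(d-3)/2-5k\ge d/4$. By
Fact~\ref{fact:sphere} and $1-c^2\le e^{-c^2}$,
\begin{align*}
 \E|K_\sigma-1|^k
 &\le(C_0\varepsilon)^k\sqrt d\int_{-1}^1
     e^{dc^2/8}(1-c^2)^{(d-3)/2-5k}\,\mathrm dc\\
 &\le(C_0\varepsilon)^k\sqrt d\int_\R e^{-dc^2/8}\,\mathrm dc
 \ \le\ 6\,(C_0\varepsilon)^k .
\end{align*}
Let $q=\lceil2e^k\rceil$, which is at most $e^{2k}$. If $\Prob(A)\ge q^{-2}$,
then H\"older's inequality gives
\[
 \E\bigl[\,|K_\sigma-1|\ \big|\ A\,\bigr]
 \le\bigl(q^2\,\E|K_\sigma-1|^k\bigr)^{1/k}
 \le6e^4C_0\,\varepsilon\le\frac1n. \qedhere
\]
\end{proof}

\section{SQ lower bound in the noisy and noiseless settings}\label{sec:sq}

The usual passage from statistical dimension to query complexity assumes
densities. Moreover, for fixed $u$ the mean of a query need not converge as
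$\sigma\to0$ to its noiseless value: consider the indicator of the support of
$D_{u,0}$. We therefore take the limit in an inequality that holds for all
queries at once.

Assume the hypotheses of Theorem~\ref{thm:main} and keep
$q=\lceil2e^k\rceil$. For a query $\phi$, write $p$ for its mean under
$D_\emptyset$ and $p_u$ for its mean under $D_{u,\sigma}$.

\begin{lemma}\label{lem:query}
For every query $\phi$ and every Borel set $B$ of unit vectors with
$\Prob(u\in B)\ge1/q$,
\[
 \bigl|\E[p_u\mid u\in B]-p\bigr|\le\sqrt{p(1-p)/n}.
\]
\end{lemma}

\begin{proof}
For $\sigma>0$, let $f=\E[\bar D_{u,\sigma}\mid u\in B]-1$. Part (a) gives
$\E_{D_\emptyset}f^2=\E[K_\sigma-1\mid u,v\in B]\le1/n$. The left side of the
claim is $|\E_{D_\emptyset}(\phi-p)f|$, and
$\E_{D_\emptyset}(\phi-p)^2\le p(1-p)$. Apply Cauchy--Schwarz.

A sample from $D_{u,\sigma}$ is a sample from $D_{u,0}$ plus an independent
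$\sigma gu$. So for continuous $\phi$ the inequality extends to $\sigma=0$ by
bounded convergence. Finally, every query is a limit of continuous queries in
$L^1$ of the finite Borel measure $D_\emptyset+\E[D_{u,0}\mid u\in B]$, and
both sides of the inequality converge along such a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a query. By Lemma~\ref{lem:query}, each of the two sets
$\{u:\pm(p_u-p)>\sqrt{p(1-p)/n}\}$ has probability less than $1/q$. Outside
these sets, $\Delta=|p_u-p|$ satisfies
\[
 n\Delta^2\le p(1-p)\le p_u(1-p_u)+\Delta\le2\max\{p_u(1-p_u),\Delta\},
\]
so $p$ is a valid answer of $\VSTAT(n/2)$ for $D_{u,\sigma}$.

Let the oracle answer $p$ whenever this is valid. Consider an algorithm with at
most $T$ queries and fix its random seed. Its run on $D_\emptyset$ does not
depend on $u$. By a union bound over the queries of that run, its run on
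$D_{u,\sigma}$ is identical except with probability $2T/q\le Te^{-k}$ over
$u$. Averaging over the seed gives $1-2\delta\le Te^{-k}$.
\end{proof}

\section{Conclusion and discussions}

With complex means, one Taylor remainder controls the correlation for all
overlaps $c$ and all $\sigma\in[0,1]$, and the SQ lower bound of \cite{DH23}
follows from a single Gaussian integral. We close with two remarks.
\begin{itemize}
\item The proof only uses that $x$ is symmetric, $\E x^2=1$ and
$|x|\le\rho^{-1/2}$, which imply $\E x^4\le1/\rho$. Theorem~\ref{thm:main}
therefore holds for every such $x$, discrete or not.
\item We do not claim that the threshold is tight for every $\rho$. At
$\rho=1/3$ and $\sigma=0$, the moment $\E W^4=1/\rho-3$ vanishes too, so the
expansion of $K_0-1$ starts at a higher order.
\end{itemize}

\appendix

\section{Necessity of the sparsity condition}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It explains
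the proviso in Corollary~\ref{cor}.

\begin{lemma}
Let $d\ge5$, $n\ge1$ and $0\le\sigma\le1$. If $t=2\rho\log(12/\rho^2)$ is at
most $1/4$, then
\[
 \SDA(\cS,n)\le\rho^{-1/2}\exp\bigl(8\rho^2d\log^2(12/\rho^2)\bigr).
\]
\end{lemma}

\begin{proof}
By the proof of Lemma~\ref{lem:formula}, each $\E[e^{cWW'}\mid x,x']$ is a
correlation of two relative densities, or a limit of such, and so is
nonnegative. Keep only the term $x=x'=\rho^{-1/2}$. There
$WW'=(\rho^{-1/2}+\ii\sqrt{\theta/2}\,h_+)^2+\theta h_-^2/2$, where
$h_\pm=(g\pm g')/\sqrt2$ are independent standard Gaussians. Integrating them
out gives, for $0\le c<1$,
\[
 K_\sigma\ge\frac{\rho^2}{4\sqrt{1-\theta^2c^2}}
 \exp\Bigl(\frac{c}{\rho(1+\theta c)}\Bigr)
 \ge\frac{\rho^2}4e^{c/(2\rho)} .
\]
On the event $A=\{c\ge t\}$ we thus have $K_\sigma-1\ge2>1/n$, which forces
$\SDA(\cS,n)\le\Prob(A)^{-1/2}$. The density of $c$ is at least
$\frac12(1-c^2)^{d/2}$, and this is at least $\frac12e^{-4dt^2}$ on $[t,2t]$.
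Hence $\Prob(A)\ge\frac t2e^{-4dt^2}\ge\rho\,e^{-4dt^2}$.
\end{proof}

For example, take $\rho=d^{-0.4999}$ and $n=\rho^2d^{1.99}$, so that $n<d$.
The lemma gives $\SDA(\cS,n)\le\exp(O(d^{0.0002}\log^2d))$.
Corollary~\ref{cor} without its proviso would claim a lower bound of
$\exp(d^{0.001}/\operatorname{polylog}d)$.

\end{document}
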